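\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\textbf{How Many Trials Are Needed to Explain a Spectral Classifier of High-dimensional Time Series?}}
\author{Claude}
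\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier of multichannel time series can be explained by a heat map that averages, over a frequency band, the moduli of the differences between two inverse spectral density matrices. We ask whether long recordings can replace repeated trials in learning this map when the matrices are dense and vary freely with frequency. One trial per class is enough to classify, but never enough to find the edges of the map. Two trials identify the edges in every dimension $p$, but weak edges then require $e^{\Theta(p)}$ frequencies. For edges of strength $\beta$ and condition number $\kappa$, the requirement becomes polynomial in $p$ at
\[
n^*=\frac{\log(1/\beta)}{\operatorname{artanh}(\kappa^{-1/2})}+O(\log\log(1/\beta))
\]
trials per class. Unlike its edges, the values of the map are not identified by any number of trials that stays fixed as $p$ grows, and we find the exact exponential rate at which the ambiguity in its root-mean-square version decreases. The lower bounds come from an ultrahyperbolic equation satisfied by rotated Gaussian likelihoods, which yields two priors with exactly the same data distribution.
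\end{abstract}

\section{Introduction}\label{intro}

Suppose that $n$ independent trials of a centered $p$-channel Gaussian time series are recorded in each of two states. Fix a band of $K$ Fourier frequencies, so that $K$ is proportional to the length of a trial. Let $x_{ka}$ and $y_{ka}$ be the discrete Fourier transforms of the $a$-th trials of classes 1 and 2 at the $k$-th frequency. In the Whittle model these vectors are independent and circular complex Gaussian:
\begin{equation}\label{model}
x_{ka}\sim CN_p(0,\bS_{1k}),\qquad y_{ka}\sim CN_p(0,\bS_{2k}),\qquad 1\le k\le K,\quad 1\le a\le n.
\end{equation}
Here $\bS_{lk}$ is the spectral density matrix (SDM) of class $l$. The model is exact for periodic stationary series. Write $\bTheta_{lk}=\bS_{lk}^{-1}$ and $\bD_k=\bTheta_{2k}-\bTheta_{1k}$.

\citet{roy} build a classifier on the matrices $\bD_k$. They take these to be sparse, allow the $\bTheta_{lk}$ to be dense, and state no assumption that links different frequencies. They explain their classifier on EEG data by plotting the band sums of $|\bD_k|$. We study this heat map and its root-mean-square version,
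\begin{equation}\label{heat}
H_{ij}=\frac1K\sum_{k=1}^K|\bD_k(i,j)|,\qquad R_{ij}=\Big(\frac1K\sum_{k=1}^K|\bD_k(i,j)|^2\Big)^{1/2}\ge H_{ij}.
\end{equation}
A pair $i<j$ is an \emph{edge} if $H_{ij}>0$.

The theory of \citet{roy} estimates each $\bD_k$ and therefore lets $n$ grow. The heat map, however, is an average over frequencies. Can it be learned from a fixed number of sufficiently long trials? If so, how many trials are needed, and how long must they be? The difficulty is that each new frequency brings two new unknown matrices, of which we see only sample versions of rank $n$.

Direct estimation of a sparse difference of precision matrices was developed by \citet{zhao} and \citet{yuan}. For $s$ nonzero entries, \citet{caizhang} obtain the rate $(s\log p/n)^{1/2}$ when $n\gtrsim s\log p$. Spectral versions are due to \citet{hell24}, \citet{tugnait} and \citet{hell26}. They create replicates by smoothing or segmenting one record, which presupposes slowly varying SDMs. None of these guarantees covers a bounded number of replicates of each SDM. \citet{tran} pool Gaussian blocks with different covariances to select a common graph, but their precision matrices are themselves sparse.

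Our question is an incidental parameter problem in the sense of \citet{neyman}. \citet{vandermeulen} determine the number of replicates that identifies a finite mixture, and this number grows with the number of components. \citet{tian} treat populations of Bernoulli parameters, where $n$ replicates reveal exactly $n$ moments. For one covariance matrix, \citet{kv17,kv18} estimate spectral moments without bias and approximate the inverse by a polynomial. We borrow this device for one of our upper bounds. It does not settle the question, because Gaussian replicates also reveal infinitely many moments of higher order. Those moments turn out to identify the edges, but only at exponential cost.

\vspace{0.3cm}
\noindent\textbf{Our contribution}: Let the differences involve $q\le p$ unknown channels, let $\kappa$ bound the condition numbers, and put
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
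\]
\begin{itemize}
\item \textit{One trial classifies}: A single trial per class gives a vanishing classification error with polynomially many frequencies. No number of frequencies recovers the edges.
\item \textit{Two trials identify the edges}: All edges of strength $\beta$ are found, with no false edge, from $e^{Cq}\beta^{-5}\log p$ frequencies. No irrepresentability condition is used.
\item \textit{A sharp transition}: For $\beta$ above a multiple of $\rho^{n/2}$, polynomially many frequencies suffice. For $\beta$ below a multiple of $n^{-5/2}\rho^{n/2}$, every procedure needs exponentially many.
\item \textit{The values are not identified}: For large $q$, the best attainable error in $R_{ij}$ as $K\to\infty$ is $\rho^{n/2}$, up to a factor polynomial in $n$.
\end{itemize}
Section \ref{method} defines the procedures and Section \ref{thprop} states the results. Section \ref{limit} discusses their scope. The proofs are in Appendix \ref{appen}.

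\section{Methodology}\label{method}

{\it Notations and definitions:} We write $[p]=\{1,\ldots,p\}$, $|z|$ for the Euclidean norm, $z^*$ for the conjugate transpose, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\preceq$ for the semidefinite order. The bound $\kappa>1$ and the integer $2\le q\le p$ are known, and their roles are fixed by A1 and A2 below. Positive constants $c,C$ depend only on $\kappa$, while $c_n,C_n$ may also depend on $n$.

\subsection{Pooling over frequencies}\label{pool}
Fix $i<j$ and a set $J\subseteq[p]$ that contains both, with $|J|\le 2q+2$. Let $Z_k$ be a complex statistic computed at frequency $k$ from the channels in $J$ and some of the trials. Let $Z_k'$ be the same statistic computed from disjoint trials. Then $\re(Z_k\overline{Z_k'})$ has mean $|\E Z_k|^2$.

Given a bound $\E|Z_k|^2\le\sigma^2$, put $\gamma=(q+4)\log p$ and let $\psi$ clip its argument at $\pm\sigma^2(K/\gamma)^{1/2}$. Define
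\begin{gather}
\hat r(i,j,J)=\Big\{\frac1K\sum_{k=1}^K\psi\big(\re(Z_k\overline{Z_k'})\big)\Big\}_+^{1/2},\nonumber\\
\hat R_{ij}=\min_{|J_1|=q}\ \max_{|J_2|=q}\hat r(i,j,J_1\cup J_2\cup\{i,j\}),\qquad \hat E=\{i<j:\hat R_{ij}>\beta/2\}.\label{rule}
\end{gather}
The min--max handles the unknown set of channels. A similar comparison of two candidate sets appears in \citet{misra}. When $q=p$ there is no search. We use two choices of $Z_k$.

\subsection{A Fourier statistic for two trials}\label{fourier}
For a centered Gaussian density, the value at the origin is proportional to $\det\bTheta$, and the second derivatives there give $(\det\bTheta)\bTheta$. We estimate both by truncated Fourier inversion, as in \citet{davis}. Let $d=|J|$ and $\Lambda=4\kappa\log\{64\kappa^2(2\kappa^2)^{2q+2}/\beta\}$. For $z\in\mathbb C^J$, put
\[
T_0(z)=\pi^{-d}\int_{|\xi|^2\le\Lambda}\cos(2\re\xi^*z)\,d\xi,\qquad
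T_1(z)=\pi^{-d}\int_{|\xi|^2\le\Lambda}\xi_i\bar\xi_j\cos(2\re\xi^*z)\,d\xi,
\]
where $\xi\in\mathbb C^J$. With the data restricted to $J$, take
\begin{equation}\label{ZF}
Z_k=T_0(x_{k1})T_1(y_{k1})-T_1(x_{k1})T_0(y_{k1}),\qquad \sigma=2\Lambda\max_{d\le2q+2}(\Lambda^d/d!)^2.
\end{equation}
If $J$ contains all channels involved in the differences, the mean of $Z_k$ is nearly $\bD_k(i,j)$ times an unknown positive weight. The weight distorts the values of the map but preserves its zeros.

\subsection{A polynomial statistic}\label{poly}
Let $m=\lfloor n/2\rfloor\ge1$. By a classical theorem of Chebyshev \citep[see][]{meinardus}, there is a real polynomial $P(\lambda)=\sum_{r=0}^m b_r\lambda^r$ with
\begin{equation}\label{cheb}
\max_{1/\kappa\le\lambda\le1}|P(\lambda)-1/\lambda|=\tfrac12(\kappa-1)\rho^m.
\end{equation}
Following \citet{kv17,kv18}, we estimate powers of an SDM by products over distinct trials. With the data restricted to $J$, take
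\begin{equation}\label{ZP}
Z_k=\sum_{r=1}^m b_r\big(y_{kr}y_{kr}^*\cdots y_{k1}y_{k1}^*-x_{kr}x_{kr}^*\cdots x_{k1}x_{k1}^*\big)(i,j),\qquad
\sigma=3\sum_{r=1}^m|b_r|(4q+4)^{(r-1)/2}.
\end{equation}
For $q=p$, the whole map is computed in $O(Knp^2)$ operations.

\subsection{Classification from one trial}\label{class}
Write $x_k=x_{k1}$ and $y_k=y_{k1}$. We assign a new trial with Fourier transforms $z_1,\ldots,z_K$ to class 1 if $\sum_kQ_k>0$ and to class 2 otherwise, where
\begin{equation}\label{disc}
Q_k=|z_k^*x_k|^2-|z_k^*y_k|^2+|z_k|^2(|x_k|^2-|y_k|^2)-\tfrac12(|x_k|^4-|y_k|^4).
\end{equation}

\section{Theoretical properties}\label{thprop}
We work in model \eqref{model} under two assumptions.
\begin{enumerate}
\item[A1.] $\bI\preceq\bTheta_{lk}\preceq\kappa\bI$ for all $l$ and $k$.
\item[A2.] There is a set $\mathcal V\subseteq[p]$ of size $q$ such that every $\bD_k$ vanishes outside $\mathcal V\times\mathcal V$.
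\end{enumerate}
The lower bound in A1 fixes the units. Within $\mathcal V$, the support and the values of $\bD_k$ may change arbitrarily with $k$. Assumption A2 is void when $q=p$.

A selection rule $\hat E$ is called \emph{$\beta$-faithful} if, for all parameters satisfying A1 and A2,
\begin{equation}\label{faithful}
\{i<j:H_{ij}\ge\beta\}\ \subseteq\ \hat E\ \subseteq\ \{i<j:H_{ij}>0\}
\end{equation}
holds with probability at least $2/3$. Such a rule reports every strong edge and no false one.

\subsection{One trial and two trials}
\begin{theorem}\label{thm1}
Let $n=1$ and assume A1 and A2.
\begin{enumerate}
\item If $\max_{i,j}H_{ij}\ge\beta$, the classifier \eqref{disc} errs with probability at most $Cp^4/(K\beta^4)$ in either class. The probability is over the training trials and the new trial.
\item If $\beta\le(\kappa-1)/10$, no $\beta$-faithful rule exists for any $K$.
\end{enumerate}
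\end{theorem}

\begin{theorem}\label{thm2}
Let $n\ge2$ and $0<\beta\le\kappa$, and assume A1 and A2. If $K\ge e^{Cq}\beta^{-5}\log p$, the rule \eqref{rule} with the statistic \eqref{ZF} satisfies \eqref{faithful} with probability at least $1-p^{-2}$.
\end{theorem}
Thus the number of trials that identifies the edges is exactly two, whatever the values of $p$, $q$ and $\kappa$.

\subsection{The transition from exponential to polynomial length}
\begin{theorem}\label{thm3}
Let $n\ge2$ and assume A1 and A2. With the statistic \eqref{ZP}, and with probability at least $1-p^{-2}$,
\[
\max_{i<j}|\hat R_{ij}-R_{ij}|\le(\kappa-1)\rho^{\lfloor n/2\rfloor}+C_n\Big(\frac{q^{n-1}\log p}{K}\Big)^{1/4}.
\]
In particular, if $\beta>2(\kappa-1)\rho^{\lfloor n/2\rfloor}$, the rule \eqref{rule} is $\beta$-faithful for $K\ge C(n,\beta,\kappa)\,q^{n-1}\log p$.
\end{theorem}

Theorem \ref{thm2} detects arbitrarily weak edges, so the restriction on $\beta$ might look like a defect of the polynomial method. Our main result shows that it applies to every method.

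\begin{theorem}\label{thm4}
There is $c_0=c_0(\kappa)>0$ with the following property. For $n\ge2$, put
\[
\beta_n=c_0\,n^{-5/2}\rho^{n/2}.
\]
There are $c_n>0$ and $q_n$ such that, whenever $p\ge q\ge q_n$,
\begin{enumerate}
\item no $\beta$-faithful rule exists if $\beta\le\beta_n$ and $K\le e^{c_nq}$;
\item for every $K$, every estimator of $H_{12}$ or of $R_{12}$ has error at least $\beta_n/4$ with probability at least $1/3$, at some parameter satisfying A1 and A2.
\end{enumerate}
\end{theorem}

Theorems \ref{thm2} and \ref{thm4}.2 are compatible. The proof constructs two populations of SDMs with the same data distribution. The edge $(1,2)$ is present at most frequencies in one and at an exponentially small fraction in the other. Unlimited data show that the edge exists, but cannot tell these two cases apart.

Now take $q=p$, and let $K^*(n,\beta,p)$ be the least $K$ for which a $\beta$-faithful rule exists. Let $n^*(\beta)$ be the least $n$ for which $K^*(n,\beta,p)$ is bounded by a polynomial in $p$.
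\begin{corollary}\label{cor}
For fixed $\kappa$, as $\beta\to0$,
\[
n^*(\beta)=\frac{\log(1/\beta)}{\operatorname{artanh}(\kappa^{-1/2})}+O(\log\log(1/\beta)).
\]
For each small $\beta$ and each $2\le n\le n^*(\beta)-C\log\log(1/\beta)$, we have $\log K^*(n,\beta,p)\asymp p$ as $p\to\infty$.
\end{corollary}
For large $\kappa$ the leading term is close to $\sqrt\kappa\log(1/\beta)$.

\begin{remark}\label{rem}\normalfont
Sparsity may instead be measured by the number $s$ of positions at which some $\bD_k$ is nonzero. These positions involve at most $s$ channels, and a block of side $\lfloor\sqrt s\rfloor$ has at most $s$ positions. Hence the same number of trials separates $s^{O(1)}\log p$ frequencies from at least $e^{c_n\sqrt s}$. Moreover, Theorem \ref{thm4} holds with $\beta_{2n}$ in place of $\beta_n$ even if all $\bD_k$ are confined to two rows and columns, so that $s\le4q$.
\end{remark}

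\section{Concluding remarks}\label{limit}
When the SDMs vary freely with frequency, longer recordings replace additional trials for classification, but only partly for explanation. A classifier can be almost perfect while no procedure can say which connections make it so.

The lower bounds use SDMs that are drawn independently across frequencies. If the SDMs are constant on known blocks of $w$ frequencies, the selection and estimation results apply with $(nw,K/w)$ in place of $(n,K)$. We do not treat leakage in nonperiodic series. The results are theoretical: the Fourier statistic establishes identification and is not meant for practical use, and our constant $c_n$ decreases quickly with $n$. We have not determined the best polynomial exponent above the transition, or the behavior within the window of width $O(\log\log(1/\beta))$.

\appendix
\section{Appendix}\label{appen}
\subsection{Notations}
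\begin{enumerate}
\item A Hermitian matrix is \emph{admissible} if its spectrum lies in $[1,\kappa]$. The \emph{mixture} of a finite signed measure $\Pi$ on admissible matrices is $\int CN(0,\bTheta^{-1})^{\otimes n}\,\Pi(d\bTheta)$.
\item The space $\mathbb H$ of $2\times2$ Hermitian matrices is identified with $\mathbb R^4$ by
\[
\eta=\begin{pmatrix}\eta_0+\eta_3&\eta_1-\mathrm i\eta_2\\ \eta_1+\mathrm i\eta_2&\eta_0-\eta_3\end{pmatrix}.
\]
The operator norm of $\eta$ is at most $\sqrt2|\eta|$. The wave operator $\Box=\partial_0^2-\partial_1^2-\partial_2^2-\partial_3^2$ satisfies
\begin{equation}\label{wave}
\Box_\eta\, e^{\tr(\eta\bM)}=4\det(\bM)\,e^{\tr(\eta\bM)},\qquad \bM\in\mathbb H.
\end{equation}
\item For a polynomial, $\|\cdot\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. If the coefficients are signed measures, we sum their total variation norms.
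\end{enumerate}

\subsection{Proofs and Mathematical Details}
The lower bounds use the standard method of two priors \citep[see, e.g.,][]{lepski}.

\begin{lemma}\label{reduce}
Let $\Pi_0,\Pi_1$ be probability measures on admissible matrices of a common order between $2$ and $q$. Suppose that they have the same mixture, and that
\[
\Pi_0[\bTheta(1,2)\ne0]\le\epsilon,\qquad \Pi_1[|\bTheta(1,2)|<2\beta]\le1/10.
\]
If $K\epsilon<1/5$, no $\beta$-faithful rule exists. If $\epsilon\le\beta^2/(40\kappa^2)$, the conclusion of Theorem \ref{thm4}.2 holds with $\beta$ in place of $\beta_n$.
\end{lemma}
\begin{proof}
Take $\bTheta_{1k}=\bI$ and $\bTheta_{2k}=\bTheta_k\oplus\bI$, with the $\bTheta_k$ drawn independently from $\Pi_0$, or independently from $\Pi_1$. Both A1 and A2 hold, and the data have the same law in the two cases.

Under $\Pi_1$, Markov's inequality shows that at least half of the $|\bTheta_k(1,2)|$ reach $2\beta$ with probability at least $4/5$. On this event $R_{12}\ge H_{12}\ge\beta$. A faithful rule therefore selects $(1,2)$ with probability at least $8/15$. Under $\Pi_0$ it does so with probability at most $1/3+K\epsilon$. This proves the first claim.

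For the second, $\E R_{12}^2\le\kappa^2\epsilon$ under $\Pi_0$, so $H_{12}\le R_{12}\le\beta/2$ with probability at least $9/10$. Let $\alpha$ be the common probability that the estimator is at least $3\beta/4$. An error of at least $\beta/4$ has probability at least $\alpha-1/10$ under $\Pi_0$ and at least $4/5-\alpha$ under $\Pi_1$. One of these exceeds $1/3$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}:}
\begin{enumerate}
\item On Hermitian matrices use the inner product $\langle\bA,\bB\rangle_\circ=\tr(\bA\bB)+\tr\bA\tr\bB$. If $x\sim CN(0,\bS)$, then $\E|x|^4=\|\bS\|_\circ^2$. For a new trial from class $l$,
\[
\E Q_k=\langle\bS_{lk},\bS_{1k}-\bS_{2k}\rangle_\circ-\tfrac12(\|\bS_{1k}\|_\circ^2-\|\bS_{2k}\|_\circ^2)=\tfrac12(-1)^{l-1}\|\bS_{1k}-\bS_{2k}\|_\circ^2.
\]
Since $\bD_k=\bTheta_{1k}(\bS_{1k}-\bS_{2k})\bTheta_{2k}$, we get $|\sum_k\E Q_k|\ge\sum_k\|\bD_k\|_{\rm F}^2/(2\kappa^4)\ge K\beta^2/(2\kappa^4)$. Also $\E|x|^8\le24p^4$ when $\bS\preceq\bI$, so $\E Q_k^2\le Cp^4$. Chebyshev's inequality gives the bound.
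\item Let $e$ be uniform on the unit sphere of $\mathbb C^2$. For each unit vector $\xi$, the variable $|\xi^*e|^2$ is uniform on $[0,1]$; this is Archimedes' theorem on the projection of a sphere. Let $\Pi_1$ be the law of $\kappa\bI-(\kappa-1)ee^*$, whose inverse is $\kappa^{-1}\bI+(1-\kappa^{-1})ee^*$. Let $\Pi_0$ be the law of $\lambda^{-1}\bI$, with $\lambda$ uniform on $[1/\kappa,1]$.

The variable $\xi^*\bTheta^{-1}\xi$ has the same law under both priors, so the mixtures have the same characteristic function. Under $\Pi_1$, $|\bTheta(1,2)|=(\kappa-1)\sqrt{t(1-t)}$ with $t$ uniform on $[0,1]$. This exceeds $(\kappa-1)/5$ for $0.05\le t\le0.95$. Apply Lemma \ref{reduce} with $\epsilon=0$.\hfill$\square$
\end{enumerate}

\begin{lemma}\label{pooling}
Let $\mathcal J_{ij}$ consist of the sets $\mathcal V\cup J'\cup\{i,j\}$ with $|J'|=q$. For $J\in\mathcal J_{ij}$, the marginal precision matrices on $J$ are admissible, and their difference is the restriction of $\bD_k$ to $J\times J$. Put $r(i,j,J)=(K^{-1}\sum_k|\E Z_k|^2)^{1/2}$. With probability at least $1-p^{-2}$, for all $i<j$,
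\[
\min_{J\in\mathcal J_{ij}}r(i,j,J)-2\sigma(\gamma/K)^{1/4}\le\hat R_{ij}\le\max_{J\in\mathcal J_{ij}}r(i,j,J)+2\sigma(\gamma/K)^{1/4}.
\]
\end{lemma}
\begin{proof}
Principal submatrices of $\bS_{lk}$ have spectrum in $[1/\kappa,1]$. The marginal precision matrix is $\bTheta_{JJ}-\bTheta_{JJ^c}\bTheta_{J^cJ^c}^{-1}\bTheta_{J^cJ}$, and its second term is the same in both classes because $J\supseteq\mathcal V$.

The variable $\re(Z_k\overline{Z_k'})$ has second moment at most $\sigma^4$. Clipping therefore changes its mean by at most $\sigma^2(\gamma/K)^{1/2}$. By Bernstein's inequality, the clipped average is within $(\sqrt2+4/3)\sigma^2(\gamma/K)^{1/2}$ of its mean, except with probability $2e^{-\gamma}$. Outside that event, $|\hat r-r|\le2\sigma(\gamma/K)^{1/4}$. Take a union bound over at most $p^{q+2}/2$ triples $(i,j,J')$. The upper bound follows by choosing $J_1=\mathcal V$ in \eqref{rule}, and the lower bound by choosing $J_2=\mathcal V$.
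\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}:}
Let $\bTheta=\bS^{-1}$ be admissible of order $d\le2q+2$, and let $x\sim CN(0,\bS)$. We have $\E\cos(2\re\xi^*x)=e^{-\xi^*\bS\xi}$. Hence, with $g\sim CN(0,\bTheta)$,
\[
\E T_0(x)=\det\bTheta\cdot\Prob[|g|^2\le\Lambda],\qquad \E T_1(x)=\det\bTheta\cdot\E\big[g_i\bar g_j\,;\,|g|^2\le\Lambda\big].
\]
Since $\E e^{|g|^2/(2\kappa)}\le2^d$ and $1+t\le4\kappa e^{t/(4\kappa)}$,
\[
\E\big[1+|g|^2\,;\,|g|^2>\Lambda\big]\le\epsilon_0:=4\kappa\,2^de^{-\Lambda/(4\kappa)}.
\]
Fix $J\in\mathcal J_{ij}$, and let $w_k\in[1,\kappa^{2d}]$ be the product of the determinants of the two marginal precision matrices. Using $\E g_i\bar g_j=\bTheta(i,j)$ and the choice of $\Lambda$, we obtain
\[
|\E Z_k-w_k\bD_k(i,j)|\le\kappa^{2d}\cdot4\kappa\epsilon_0\le\beta/4.
\]
Thus $r(i,j,J)\le\beta/4$ if $H_{ij}=0$, and $r(i,j,J)\ge3\beta/4$ if $H_{ij}\ge\beta$.

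The ball $|\xi|^2\le\Lambda$ has volume $\pi^d\Lambda^d/d!$, so $|Z_k|\le\sigma$. The inequality $\Lambda^d/d!\le(48\kappa)^de^{\Lambda/(48\kappa)}$, used also with $d=1$, gives $\sigma\le e^{Cq}e^{\Lambda/(16\kappa)}\le e^{C'q}\beta^{-1/4}$. The assumed bound on $K$ now makes $2\sigma(\gamma/K)^{1/4}<\beta/4$, and Lemma \ref{pooling} completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}:}
Fix $J\in\mathcal J_{ij}$ with $d=|J|$. By independence, $\E Z_k$ is the $(i,j)$ entry of $P(\bS_{2k,JJ})-P(\bS_{1k,JJ})$. By \eqref{cheb}, it is within $(\kappa-1)\rho^m$ of $\bD_k(i,j)$. Hence $|r(i,j,J)-R_{ij}|\le(\kappa-1)\rho^m$.

Let $x_1,\ldots,x_r$ be independent $CN_d(0,\bS)$ vectors with $\bS\preceq\bI$. Let $\bB_r$ be the second moment matrix of $x_rx_r^*\cdots x_1x_1^*e_j$, where $e_j$ is a coordinate vector. The Gaussian fourth moment formula gives
\[
\bB_r=\bS\bB_{r-1}\bS+\tr(\bS\bB_{r-1})\bS\preceq2\tr(\bB_{r-1})\bI,\qquad \bB_0=e_je_j^*.
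\]
Therefore $\bB_r\preceq2(2d)^{r-1}\bI$, and Minkowski's inequality gives $\E|Z_k|^2\le\sigma^2$. Since $\sigma^4\gamma\le C_nq^{2m-1}\log p$, Lemma \ref{pooling} gives the error bound. The rule is faithful once that bound is below $\beta/2$, because $R_{ij}\ge H_{ij}$ and the two maps have the same zeros.\hfill$\square$

\medskip
The next lemma is the mean value theorem of \citet{asg}, with a remainder.
\begin{lemma}\label{mean}
Split the coordinates of $\mathbb R^d$ into two groups, with projections $\xi\mapsto\xi^\pm$ and Laplacians $\Delta_\pm$. Let $\Xi$ be uniform on the unit sphere. There is a random vector $\Xi^\circ$ in the unit ball such that, for every smooth $F$,
\[
\E F(\Xi^+)-\E F(\Xi^-)=\frac1{2d}\,\E\,(\Delta_+-\Delta_-)F(\Xi^\circ).
\]
\end{lemma}
\begin{proof}
Let $B$ be uniform in the unit ball. The divergence theorem gives $\E[\Xi\cdot f(\Xi)]=d^{-1}\E\operatorname{div}f(B)$ for smooth vector fields $f$. Hence, for $0<t<1$,
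\[
\frac{d}{dt}\E F(\sqrt t\,\Xi^++\sqrt{1-t}\,\Xi^-)=\frac1{2d}\,\E\,[(\Delta_+-\Delta_-)F](\sqrt t\,B^++\sqrt{1-t}\,B^-).
\]
Integrate over $t$, and take $\Xi^\circ=\sqrt t\,B^++\sqrt{1-t}\,B^-$ with $t$ uniform and independent of $B$.
\end{proof}

\begin{lemma}\label{priors}
For $n\ge2$ and $q\ge q_n$, there are probability measures $\Pi_0,\Pi_1$ on admissible $q\times q$ matrices that have the same mixture and satisfy
\[
\Pi_0[\bTheta(1,2)\ne0]\le e^{-2c_nq},\qquad \Pi_1[|\bTheta(1,2)|<2\beta_n]\le1/10.
\]
\end{lemma}
\begin{proof}
We attach channels 1 and 2 to a randomly rotated block with $n+1$ distinct eigenvalues. The likelihood then obeys an equation that involves wave operators and the removal of one eigenvalue. Randomizing the multiplicities allows us to apply Lemma \ref{mean} to it. Sums over $j$ run from $0$ to $n$.

\medskip
\noindent\emph{Step 1: Nodes.}
Put $\delta=(\kappa-1)/(4n)$. Let $\lambda_0,\ldots,\lambda_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on the interval $[1/(\kappa-\delta),1/(1+\delta)]$. Let $v_j\ne0$ be the value at $0$ of the $j$-th Lagrange basis polynomial. Then
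\begin{equation}\label{lagrange}
\sum_jv_jf(\lambda_j)=f(0)\quad\text{for every polynomial $f$ of degree at most $n$.}
\end{equation}
In particular $\sum_jv_j=1$. The signs of the $v_j$ alternate, so $\nu:=\sum_j|v_j|$ is the modulus of that Chebyshev polynomial at $0$. Thus $\nu=(\rho_\delta^n+\rho_\delta^{-n})/2$, where $\rho_\delta$ is defined like $\rho$ with $(\kappa-\delta)/(1+\delta)$ in place of $\kappa$. The function $\delta\mapsto\log\rho_\delta$ is Lipschitz on $[0,(\kappa-1)/4]$, so
\[
1\le\nu\le C\rho^{-n}.
\]
Set $r=c_1n^{-2}$ and $b=r/\sqrt\nu$, where $c_1>0$ is small and depends only on $\kappa$.

\medskip
\noindent\emph{Step 2: Matrices.}
For $\eta\in\mathbb H$ with $|\eta|\le1$ and $\tau=(\tau_0,\ldots,\tau_n)\in\mathbb H^{n+1}$ with $|\tau|\le3$, put
\[
\theta=\tfrac12(\kappa+1)\bI_2+b\eta,\qquad t_j=r(5\bI_2+\tau_j).
\]
Then $0\prec t_j\preceq10r\bI_2$. For integers $N_j\ge2$ with sum $q-2$, let $\bZ=\bigoplus_j\lambda_j^{-1}\bI_{N_j}$. Let $\bC$ be the stack of $N_j\times2$ blocks $\bC_j$, each consisting of $(t_j/\lambda_j)^{1/2}$ followed by zero rows. With $\bQ$ Haar unitary of order $q-2$, define
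\begin{equation}\label{family}
\bTheta=\begin{pmatrix}\theta&\bC^*\bQ^*\\ \bQ\bC&\bQ\bZ\bQ^*\end{pmatrix}.
\end{equation}
The matrices $\bZ-\bI$ and $\kappa\bI-\bZ$ are at least $\delta\bI$. Hence the Schur complements of the lower blocks in $\bTheta-\bI$ and $\kappa\bI-\bTheta$ are at least
\[
\big\{\tfrac12(\kappa-1)-\sqrt2\,b-10(n+1)r\kappa/\delta\big\}\bI_2.
\]
This is positive for small $c_1$, so $\bTheta$ is admissible.

The Schur complement $\theta-\sum_jt_j$ of the lower block in $\bTheta$ is admissible and lies within $C/n$ of $\frac12(\kappa+1)\bI_2$. Therefore
\begin{equation}\label{weight}
w(\eta,\tau):=\det\Big(\theta-\sum_jt_j\Big)^{-n}\quad\text{satisfies}\quad\max w/\min w\le C.
\end{equation}

\medskip
\noindent\emph{Step 3: An equation for the likelihood.}
Write the $n$ observations as the columns of a matrix. Let $\bX$ be its first two rows and $\bW$ the remaining rows. Any signed mixture of the laws given by \eqref{family} is invariant under left unitary rotations of $\bW$. It is therefore determined by its image under $(\bX,\bW)\mapsto(\bX,\bW^*\bW)$, and that image can be computed with $\bQ=\bI$.

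For an $n\times n$ matrix $\bA\succeq0$, put
\[
u_j=\det(\bI+\lambda_j\bA),\qquad\bM_j=\bX(\bI+\lambda_j\bA)^{-1}\bX^*.
\]
Multiply the joint density of $(\bX,\bW)$ by $e^{-\tr(\bA\bW^*\bW)}$ and integrate over $\bW$. The $j$-th block of rows contributes $\pi^{nN_j}\det(\lambda_j^{-1}\bI+\bA)^{-N_j}e^{\tr(t_j\bM_j)}$. Since $(\det\bTheta)^n=w^{-1}\prod_j\lambda_j^{-nN_j}$, the result is
\begin{equation}\label{laplace}
\frac{e(\eta,\tau)}{\pi^{2n}w(\eta,\tau)}\prod_ju_j^{-N_j},\qquad e(\eta,\tau):=\exp\Big\{-\tr(\theta\bX\bX^*)+\sum_j\tr(t_j\bM_j)\Big\}.
\end{equation}

Both $\det(\bI+\lambda\bA)$ and $\det(\bI+\lambda\bA)\det\{\bX(\bI+\lambda\bA)^{-1}\bX^*\}$ are polynomials in $\lambda$ of degree at most $n$. For the second, work in a basis where $\bA=\operatorname{diag}(A_1,\ldots,A_n)$. By the Cauchy--Binet formula it equals
\[
\sum_{a<a'}|\det\bX_{\{a,a'\}}|^2\prod_{i\ne a,a'}(1+\lambda A_i),
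\]
where $\bX_{\{a,a'\}}$ consists of two columns of $\bX$. Thus \eqref{lagrange} gives
\begin{equation}\label{ident}
\sum_jv_ju_j=1,\qquad\sum_jv_ju_j\det\bM_j=\det(\bX\bX^*).
\end{equation}
By \eqref{wave} and $b^2=r^2/\nu$, the second identity says that
\begin{equation}\label{pde}
\Box_\eta e=\nu^{-1}\sum_jv_ju_j\,\Box_{\tau_j}e.
\end{equation}

\medskip
\noindent\emph{Step 4: Priors as polynomials.}
Let $L=\lfloor q/(6(n+1))\rfloor\ge1$. Fix integers $N_j^0\ge3L+3$ with sum $q-2+(3L+1)$. Consider a homogeneous polynomial $\mathcal G(U)=\sum_\alpha U^\alpha g_\alpha$ of degree $3L+1$ in $U=(U_0,\ldots,U_n)$, whose coefficients are finite signed measures on $\{|\eta|\le1,|\tau|\le3\}$. It defines a signed prior on the family \eqref{family}: give the multiplicities $N=N^0-\alpha$ the measure $w\,g_\alpha$. Each such $N$ has entries at least $2$ and sum $q-2$. By \eqref{laplace} and the uniqueness of Laplace transforms, this prior has zero mixture if
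\begin{equation}\label{null}
\sum_\alpha u^\alpha\int e\,dg_\alpha=0\quad\text{for all $\bX$ and all $\bA\succeq0$.}
\end{equation}

\medskip
\noindent\emph{Step 5: A polynomial with zero mixture.}
Introduce $\xi=(\eta,\zeta,\zeta')\in\mathbb H\times\mathbb H^{n+1}\times\mathbb H^{n+1}=\mathbb R^d$, where $d=8n+12$, and the operator
\[
\mathcal A=\Box_\eta-\sum_j\operatorname{sgn}(v_j)(\Box_{\zeta_j}-\Box_{\zeta_j'}).
\]
Each coordinate appears with coefficient $\pm1$, so $\mathcal A=\Delta_+-\Delta_-$. The off-diagonal coordinates $\eta_1,\eta_2$ belong to the minus group.

Put $a_j=(|v_j|/\nu)^{1/2}\le1$, $\ell=\ell(U)=\sum_jv_jU_j$ and $\bar U=(n+1)^{-1}\sum_jU_j$. Define the homogeneous quadratic
\[
h(U,\tau,\xi)=\bar U^2-\varepsilon\sum_j\Big|\ell\,\tau_j-\frac{a_j}2(U_j+\ell)\zeta_j-\frac{a_j}2(U_j-\ell)\zeta_j'\Big|^2.
\]
Every quadratic monomial has a positive coefficient in $\bar U^2$. We may therefore fix $\varepsilon=\varepsilon(n,\kappa)\in(0,1)$ so that $h$ has nonnegative coefficients for all $|\tau|\le3$ and $|\xi|\le1$. Evaluating at $U=(1,\ldots,1)$ gives, on this set,
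\begin{equation}\label{hnorm}
\|h\|=1-\varepsilon|\tau-a\zeta|^2,\qquad\text{where }a\zeta=(a_j\zeta_j)_j\text{ and }|a\zeta|\le1.
\end{equation}
Let $\chi(\tau)\in[0,1]$ be smooth, equal to $1$ for $|\tau|\le2$ and supported in $|\tau|\le3$. Define
\[
\Psi(U,\tau,\xi)=\nu^{-1}\sum_jv_jU_j\big\{\Box_{\tau_j}(\chi h^L)-\chi\,\Box_{\tau_j}h^L\big\},
\]
which is homogeneous of degree $2L+1$. After expansion, each term contains a derivative of $\chi$ and at most one derivative of $h^L$. It vanishes unless $2\le|\tau|\le3$, where $\|h\|\le1-\varepsilon$ by \eqref{hnorm}. Hence
\begin{equation}\label{psi}
\|\Psi\|\le C_nL(1-\varepsilon)^{L-1}.
\end{equation}

Fix $\bX$ and $\bA$, and substitute $U=u$. Then $\ell=1$ by \eqref{ident}. Since $(u_j+1)^2-(u_j-1)^2=4u_j$, the chain rule gives
\[
(\Box_{\zeta_j}-\Box_{\zeta_j'})h^L=a_j^2u_j\,\Box_{\tau_j}h^L.
\]
Let $F(\xi)=\int\chi(\tau)h(u,\tau,\xi)^Le(\eta,\tau)\,d\tau$. The last identity, equation \eqref{pde} and integration by parts yield
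\begin{equation}\label{AF}
\mathcal AF=\nu^{-1}\sum_jv_ju_j\int\chi\,\big\{h^L\,\Box_{\tau_j}e-e\,\Box_{\tau_j}h^L\big\}\,d\tau=\int\Psi(u,\tau,\xi)\,e(\eta,\tau)\,d\tau.
\end{equation}

Take $\Xi^\pm,\Xi^\circ$ from Lemma \ref{mean}, and denote their first $\mathbb H$-components by $\eta^\pm,\eta^\circ$. Define polynomials with measure coefficients by requiring, for all test functions $f$,
\[
\int f\,d\mathcal G_\pm=\E\int f(\eta^\pm,\tau)\,\chi(\tau)\,h(U,\tau,\Xi^\pm)^L\,d\tau,\qquad
\int f\,d\mathcal E=\frac1{2d}\,\E\int f(\eta^\circ,\tau)\,\Psi(U,\tau,\Xi^\circ)\,d\tau.
\]
The coefficients of $\mathcal G_\pm$ are nonnegative, and $\|\mathcal G_\pm\|\le C_n$. By Lemma \ref{mean} and \eqref{AF}, we have $\int e\,d(\mathcal G_+-\mathcal G_--\mathcal E)=0$ at $U=u$. Because $\ell(u)=1$, the polynomial
\[
\mathcal N=\bar U^L\{\ell\,(\mathcal G_+-\mathcal G_-)-\mathcal E\}
\]
satisfies \eqref{null}. It is homogeneous of degree $3L+1$, so it has zero mixture.

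\medskip
\noindent\emph{Step 6: Positive priors.}
The coefficient of $U^\alpha$ in $\ell\,\bar U^L$ is
\[
\frac{(L+1)!}{\alpha_0!\cdots\alpha_n!\,(n+1)^{L+1}}\cdot\frac{(n+1)\sum_jv_j\alpha_j}{L+1}.
\]
The first factor is a multinomial probability. Under that distribution, the second is an average of $L+1$ independent variables with mean $1$ and modulus at most $(n+1)\nu$. Write $\ell\,\bar U^L=B_+-B_-$ by separating the positive and negative coefficients. Hoeffding's inequality gives $\|B_-\|\le C_ne^{-c_nL}$, and $\|B_+\|=1+\|B_-\|\ge1$. Together with \eqref{psi}, this shows that
\[
\mathcal N=B_+\mathcal G_+-B_+\mathcal G_-+\mathcal R,\qquad\|\mathcal R\|\le C_ne^{-c_nL}.
\]
Let $\mathcal R=\mathcal R_+-\mathcal R_-$ be the coefficientwise Jordan decomposition. The polynomials $B_+\mathcal G_++\mathcal R_+$ and $B_+\mathcal G_-+\mathcal R_-$ define nonnegative priors with the same mixture, and hence the same total mass. Normalize them to obtain $\Pi_0$ and $\Pi_1$, respectively.

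\medskip
\noindent\emph{Step 7: The entry $(1,2)$.}
Put $m_L=\int_{|\tau|\le1}(1-\varepsilon|\tau|^2)^Ld\tau$. Restricting to $|\tau|\le L^{-1/2}$ shows that $m_L\ge c_nL^{-2(n+1)}$. By \eqref{hnorm}, for all large $L$ and all $|\xi|\le1$,
\[
m_L\le\int\chi\,\|h\|^L\,d\tau\le m_L+C_n(1-\varepsilon)^L\le2m_L.
\]
We have $|\bTheta(1,2)|^2=b^2(\eta_1^2+\eta_2^2)$, which vanishes under $\mathcal G_+$. By \eqref{weight},
\[
\Pi_0[\bTheta(1,2)\ne0]\le C\|\mathcal R\|/m_L.
\]
After decreasing $c_n$, this is at most $e^{-2c_nq}$ for all large $q$.

For $\Xi^-$, the variable $\eta_1^2+\eta_2^2$ has the $\mathrm{Beta}(1,d/2-1)$ law. It is below $t/d$ with probability at most $t/2$. By \eqref{weight} again,
\[
\Pi_1\big[|\bTheta(1,2)|<b\sqrt{t/d}\,\big]\le C\,(t+\|\mathcal R\|/m_L).
\]
This is at most $1/10$ for a small $t=t(\kappa)$ and all large $q$. Finally, $b/\sqrt d\ge c\,n^{-5/2}\rho^{n/2}$ by Step 1, which determines $c_0$.
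\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm4}:}
Apply Lemma \ref{reduce} to the priors of Lemma \ref{priors}, with $\epsilon=e^{-2c_nq}$. For large $q$ we have $e^{c_nq}\epsilon<1/5$ and $\epsilon\le\beta_n^2/(40\kappa^2)$. A rule that is $\beta$-faithful for some $\beta\le\beta_n$ is also $\beta_n$-faithful, so both parts follow.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}:}
Since $\log(1/\rho)=2\operatorname{artanh}(\kappa^{-1/2})$, the leading term $n_0$ in the statement satisfies $\beta=\rho^{n_0/2}$. Theorem \ref{thm3} gives a polynomial bound for $n\ge n_0+C$. If $2\le n\le n_0-C\log n_0$ with $C$ large, then
\[
\beta_n/\beta\ge c_0n_0^{-5/2}\rho^{-(C/2)\log n_0}\ge1.
\]
For these $n$, Theorems \ref{thm2} and \ref{thm4} give $\log K^*\asymp p$. Theorem \ref{thm1} excludes $n=1$.\hfill$\square$

\medskip
\noindent\textbf{Proof of the last claim in Remark \ref{rem}:}
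Keep \eqref{family} for class 2, and give class 1 the precision matrix $\bI_2\oplus\bQ\bZ\bQ^*$ with the same $\bQ$ and $\bZ$. The difference is confined to the first two rows and columns. The first two channels of class 1 carry no information and can be dropped. Let $\bW$ collect the last $q-2$ channels of all $2n$ trials, and pad $\bX$ with $n$ zero columns. Then \eqref{laplace} holds with $\bA$ of order $2n$ and the same weight $w$. The proof of Lemma \ref{priors} applies with $2n$ in place of $n$ in the choice of nodes and constants. The argument of Lemma \ref{reduce} then applies to the resulting priors on pairs of matrices.\hfill$\square$

\end{document}
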